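# Convergence Rates for Semidefinite Log-Partition Relaxations via Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Sum-of-squares relaxations maximize smooth non-concave functions at nearly optimal rates. Holzmüller and Bach asked whether such rates are also possible for log-partition estimation and sampling. They proved that the known extension of these relaxations to positive temperature cannot exploit more than two derivatives, even for a cosine potential. We show that a different convex relaxation overcomes this barrier. For periodic potentials, we construct a semidefinite program whose value bounds the log-partition function from above and whose solution is the drift of a diffusion sampler. It uses $n$ function values and $O(n^{1+\eta})$ moments, for any $\eta>0$. For potentials with $C^m$-norm $B$, it attains the optimal rate $Bn^{-m/d}$ for both problems, uniformly in the temperature. This holds without further assumptions if $m\le4$, and for every $m$ under the nondegeneracy assumption used in optimization. Without that assumption, $B^{d/4+o(1)}$ moments give constant accuracy for $m\ge4$. This exponent is sharp for our relaxation and is half of the lower bound for the earlier ones.

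## 1 Introduction

Variational methods replace the computation of a normalization constant by a convex program. They are deterministic, they do not have to mix between modes, and every feasible point certifies a bound. We study how accurate they can be for smooth non-concave potentials.

**Definition 1 (Setting).** Let $\mathcal X=\mathbb R^d/\mathbb Z^d$. For continuous $f:\mathcal X\to\mathbb R$, set
$$L_f=\log\int_{\mathcal X}e^{f(x)}\,dx,\qquad p_f=e^{f-L_f},\qquad M_f=\max f,$$
and let $P_f$ be the distribution with density $p_f$. The class $\mathcal F_{d,m,B}$ consists of all $f\in C^m(\mathcal X)$ with $\|f\|_{C^m}:=\max_{|\alpha|\le m}\|\partial^\alpha f\|_\infty\le B$. We assume $m\ge1$ and $B\ge1$.

The parameter $B$ acts as an inverse temperature, and no hidden constant in this paper depends on it. With $n$ deterministic evaluations, the optimal log-partition error on this class is $\Theta_{m,d}(Bn^{-m/d})$. The optimal sampling error in total variation is the same, capped at one. Holzmüller and Bach (2025) prove this on the cube, and their hard instances are periodic.

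At zero temperature, semidefinite programs nearly attain this rate (Rudi et al., 2025; Woodworth et al., 2022). These results need a second-order condition at the maximizers. We use a general form of it, due to Marteau-Ferey et al. (2024).

**Definition 2 (Nondegeneracy).** A function $F\in C^2(\mathcal X)$ is *nondegenerate* if its global maximizers form a finite disjoint union of compact $C^1$ submanifolds without boundary, and $\nabla^2F$ is negative definite on their normal spaces. Isolated points are allowed.

Bach (2025) extended the sum-of-squares approach to log-partition functions. Holzmüller and Bach (2025, Section 4.4) showed that even the tightest version of this extension fails. If it uses $N'$ moments, then for some translate $F$ of $\sum_i\cos(2\pi x_i)$, every $\beta>0$ and every model $g$ of $\beta F$, its error is at least
$$\log\frac{\beta^{d/2}}{2N'+1}-\|g-\beta F\|_\infty. \tag{1}$$
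Thus an accurate model needs $\Omega(\beta^{d/2})$ moments for constant error, although $F$ is analytic and nondegenerate. This leaves open whether the fast rates of convex relaxations are special to zero temperature. We show that they are not.

### 1.1 Contribution

1. We construct a semidefinite relaxation that bounds the log-partition function and trains a diffusion sampler at the same time. Its gap bounds the sampling error and the score error (Section 2).
2. We prove that it attains the rate $Bn^{-m/d}$ on all of $\mathcal F_{d,m,B}$ for $m\le4$, and for nondegenerate potentials for every $m$ (Theorem 6). The algorithm does not know $m$, $B$ or the maximizers. The program is solved in time bounded by a universal polynomial in $n$.
3. We determine its worst case for $m\ge4$: constant accuracy takes $B^{d/4+o(1)}$ moments (Theorems 6 and 8).

| Relaxation | Potentials | Moments for small constant error |
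|---|---|---|
| Bach (2025), any features | cosine potential | $\Omega(B^{d/2})$ |
| This paper | cosine potential | $B^{o(1)}$ |
| This paper | nondegenerate, $C^m$ | at most $B^{d/m+o(1)}$ |
| This paper | all of $\mathcal F_{d,m,B}$ | at most $B^{d/\min\{m,4\}+o(1)}$ |

### 1.2 Related Work

Convex upper bounds on log-partition functions include the log-determinant relaxation (Wainwright and Jordan, 2006), hierarchies for dense Ising models (Risteski, 2016), and relaxations based on quantum entropy (Bach, 2023, 2025; Beyler and Bach, 2025). Bach (2025) lists convergence rates for his relaxations as an open problem.

Diffusion samplers for unnormalized densities are usually trained by non-convex optimization (Zhang and Chen, 2022; Vargas et al., 2023). The pointwise inequality behind our relaxation is the evidence lower bound for diffusion models (Song et al., 2021; Huang et al., 2021). We use it as a convex constraint on the drift.

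Convex formulations of control problems through Hamilton–Jacobi inequalities go back to Fleming and Vermes (1989), with sum-of-squares versions by Lasserre et al. (2008). Dupuis and Wang (2007) smooth solutions of such inequalities by exponential weighting, and our proof uses a similar device. The exponent four comes from the inequality for nonnegative $C^4$ functions that underlies the work of Fefferman and Phong (1978). To our knowledge, the relaxation below, its rates, and the construction of its certificates are new.

Section 2 introduces the relaxation, and Section 3 states its rates. The proofs are in the appendix, in the same order.

## 2 A Variational Formulation via Diffusion

### 2.1 Certificates from Diffusion Samplers

Let $H_th(x)=\mathbb E\,h(x+\sqrt{2t}Z)$, with $Z\sim\mathcal N(0,I)$, be the heat semigroup. Consider a vector field $v=(v_t)_{t\in[0,T]}$ that is smooth in $x$ and piecewise smooth in $t$. Define
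$$\mathcal Av=\int_0^TH_t\big(|v_t|^2+2\operatorname{div}v_t\big)\,dt .$$
Let $Q_v$, with density $q_v$, be the law of $X_T$, where $X_0$ is uniform and
$$dX_s=2v_{T-s}(X_s)\,ds+\sqrt2\,dW_s .$$

**Lemma 3 (Certificates).** *Suppose that $f+\mathcal Av\le c$ on $\mathcal X$ for some $c\in\mathbb R$.*

*(a) We have $L_f\le c$ and $p_f\le e^{c-L_f}q_v$. In particular, $D_{\rm TV}(P_f,Q_v)$ and $D_{\rm KL}(P_f\|Q_v)$ are at most $c-L_f$.*

*(b) Every smooth positive density $p$ satisfies*
$$\int_0^T\!\!\int_{\mathcal X}|v_t-\nabla\log H_tp|^2\,H_tp\;dx\,dt\le c-L_f+D_{\rm KL}(p\|p_f).$$

The constraint $f+\mathcal Av\le c$ is convex in $(c,v)$, whatever the shape of $f$.

### 2.2 The Semidefinite Program

Let $\mathcal T_r$ be the space of real trigonometric polynomials with frequencies in $\{-r,\dots,r\}^d$. Its dimension is $N=(2r+1)^d$. Let $\Sigma_r\subseteq\mathcal T_{2r}$ be the cone of sums of squares of elements of $\mathcal T_r$.

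**Definition 4 (Diffusion relaxation).** Set $T=r$. Let $\mathcal V_r$ be the space of fields that vanish for $t<r2^{-r}$ and that, on each interval $[r2^{-i},r2^{1-i})$ with $1\le i\le r$, are polynomials in $t$ of degree at most $r$ with coefficients in $\mathcal T_r^d$. For $g\in\mathcal T_{2r}$, define
$$L_g^r=\min\{c:\ v\in\mathcal V_r,\ \ c-g-\mathcal Av\in\Sigma_r\}. \tag{2}$$

Lemma 3 gives $L_g^r\ge L_g$. The constraint matches $(4r+1)^d$ Fourier coefficients, and we call this the number of moments.

The proof of (1) replaces the uniform distribution by a discrete distribution with the same moments. That argument does not apply to (2), which uses the invariance of the uniform distribution under the heat flow.

We count real arithmetic operations, elementary functions and random draws at unit cost.

**Proposition 5 (Runtime).** *Let $g\in\mathcal T_{2r}$ and $\delta\in(0,1/2]$.*

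*(a) The minimum in (2) is attained and is the value of a semidefinite program in which $g$ enters linearly. A feasible pair with $c\le L_g^r+\delta(1+\|g\|_\infty)$ can be found in time $\operatorname{poly}(N,\log(1/\delta))$.*

*(b) For a feasible pair $(c,v)$, one can sample from $Q_v$ up to total variation error $\delta$ in time $\operatorname{poly}(N,\,c-\int g,\,1/\delta)$.*

*Neither polynomial depends on $d$.*

Lemma 3 and Proposition 5 are proven in Appendix A.

## 3 Convergence Rates

### 3.1 Upper Bounds

Let $V_\rho f\in\mathcal T_\rho$ be the tensorized discrete de la Vallée Poussin mean of $f$ on the regular grid with $n=(2\rho+1)^d$ points. It is uniformly bounded on $C(\mathcal X)$ and reproduces $\mathcal T_{\lfloor\rho/2\rfloor}$. The inequalities of Jackson and Bernstein therefore give the standard bounds
$$\|f-V_\rho f\|_\infty\le O_{m,d}(\rho^{-m}\|f\|_{C^m}),\qquad \|V_\rho f\|_{C^m}\le O_{m,d}(\|f\|_{C^m}), \tag{3}$$
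as well as $V_\rho f\to f$ in $C^m$ for $f\in C^m(\mathcal X)$.

Fix $\eta\in(0,1]$. The algorithm solves (2) for
$$g=V_\rho f,\qquad r=\lceil\rho^{1+\eta}\rceil .$$
It uses $O_d(n^{1+\eta})$ moments, and $N\le n^2$. We measure its error by
$$E_n(f)=L_g^r-L_g+2\|f-g\|_\infty .$$
By Lemma 3, an optimal $v$ satisfies
$$|L_g^r-L_f|\le E_n(f),\qquad p_f\le e^{E_n(f)}q_v,\qquad D_{\rm TV}(P_f,Q_v)\le E_n(f).$$

**Theorem 6 (Convergence rates of the diffusion relaxation).**

*(a) For all $f\in\mathcal F_{d,m,B}$,*
$$E_n(f)\le\begin{cases}O_{m,d,\eta}(Bn^{-m/d})&\text{if }m\le4\text{ or }B\le n^{4/d},\\ O_{m,d,\eta}(Bn^{-4/d})&\text{otherwise.}\end{cases}$$

*(b) Let $m\ge2$ and let $F\in C^m(\mathcal X)$ be nondegenerate. Then, for all $\beta\ge1$,*
$$E_n(\beta F)\le O_{F,m,\eta}(\beta n^{-m/d}).$$

Taking $\delta=2^{-r}$ in Proposition 5(a) preserves these rates. The runtime is then a universal polynomial in $n$, independent of the temperature. For sampling, the rate is informative only if $B\le n^{m/d}$. In that range, one sample at this accuracy costs $n^{O(1+m/d)}$ operations, which is a fixed polynomial for $m=O(d)$.

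Theorem 6 follows from a stronger statement. Over a wide range of temperatures, the relaxation is exact up to an error that decays faster than every power.

**Theorem 7 (Near-exactness).** *Let $\Lambda=\rho^{\eta/4}$ and $r=\lceil\rho^{1+\eta}\rceil$. Suppose that one of the following holds:*

*(A) $g\in\mathcal T_\rho$ and $\|g\|_{C^4}\le\Lambda\rho^4$;*

*(B) $g=\beta V_\rho F$, with $F$ as in Theorem 6(b) and $0\le\beta\le\Lambda\rho^m$.*

*Then $L_g^r-L_g\le O(\rho^{-k})$ for every $k$. The constant depends only on $d,\eta,k$ and, in case (B), on $F$ and $m$.*

The idea of the proof in Appendix B is as follows. The ideal drift is the score $\nabla\log H_te^g$. It develops shocks between modes that are much narrower than $1/r$, so it cannot be approximated uniformly in $\mathcal V_r$. However, shocks start where $g$ has a large positive second derivative, and $\|g\|_{C^4}\le B$ implies
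$$\nabla^2g\preceq O_d\Big(\sqrt{B(M_g-g)}\Big)I .$$
Early shocks therefore lie far below the maximum. We flatten $\log H_te^g$ below a level that rises with time and stays above the shocks. The resulting drift is smooth at a scale close to $B^{-1/4}$, although $p_g$ can vary at scale $B^{-1/2}$. The slack created by the flattening is an explicit sum of squares.

### 3.2 Lower Bound

The case distinction in Theorem 6(a) cannot be removed.

**Theorem 8 (Lower bound for degenerate maxima).** *There is a universal constant $c_0>0$ such that $f(x)=-B\sin^4(\pi x_1)$ satisfies*
$$L_f^r-L_f\ge c_0\qquad\text{whenever } B\ge r^4/c_0 .$$
*This remains true if $\Sigma_r$ is replaced by all nonnegative functions and $v_t\in\mathcal T_r^d$ may be any piecewise smooth function of $t$.*

Hence, for every $m\ge4$, the degree needed for a small constant error on $\mathcal F_{d,m,B}$ is $r=B^{1/4+o(1)}$.

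### 3.3 Relation to Optimization

The certificates also give a rate at zero temperature.

**Corollary 9 (Sum-of-squares optimization).** *For $g\in\mathcal T_\rho$ and $r=\lceil\rho^{1+\eta}\rceil$,*
$$0\le\min\{c:c-g\in\Sigma_r\}-M_g\le O_{d,\eta}\big(\|g\|_{C^4}\,\rho^{-4}\big).$$

For a fixed trigonometric polynomial, this is the rate $r^{-4+o(1)}$, with no assumption on the maximizers. Bach and Rudi (2023) prove $O(r^{-2})$ in this generality.

## 4 Conclusion

Convex relaxations can exploit high smoothness at positive temperature, under the same kind of assumption as in optimization. A single semidefinite program provides both a certified bound and a diffusion sampler.

The results have three limitations. They concern periodic potentials. The constants in the error bounds depend on $d$ in a way that we have not tracked. Finally, for degenerate potentials with $m>4$ at low temperature, our relaxation provably misses the optimal rate.

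## Appendix A. Proofs for the Variational Formulation

**Proof of Lemma 3.** (a) Let $\mu_t$ be the density of $X_{T-t}$. It is smooth in $x$ and positive. It satisfies $\mu_T=1$, $\mu_0=q_v$ and
$$-\partial_t\mu_t=\Delta\mu_t-2\operatorname{div}(v_t\mu_t).$$
Since $\Delta\log\mu=\Delta\mu/\mu-|\nabla\log\mu|^2$, we obtain
$$\frac d{dt}H_t\log\mu_t=H_t\big(|v_t|^2+2\operatorname{div}v_t-|v_t-\nabla\log\mu_t|^2\big).$$
Integrating in time gives $\log q_v\ge-\mathcal Av\ge f-c$. Integrating $q_v\ge e^{f-c}$ over $\mathcal X$ gives $L_f\le c$. The other claims follow from $q_v\ge e^{L_f-c}p_f$.

(b) Write $p_t=H_tp$. Self-adjointness of $H_t$ and integration by parts give
$$\int p\,\mathcal Av=\int_0^T\!\!\int\big(|v_t-\nabla\log p_t|^2-|\nabla\log p_t|^2\big)p_t\,dx\,dt .$$
De Bruijn's identity states that $\frac d{dt}\int p_t\log p_t=-\int|\nabla\log p_t|^2p_t$. Since $\int p_T\log p_T\ge0$, the subtracted term is at most $\int p\log p$. The claim follows from $\int p\,\mathcal Av\le c-\int pf$. ∎

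Below, $\|\hat h\|_1$ denotes the sum of the absolute values of the Fourier coefficients of $h$.

**Lemma A.1.**

*(a) $\Sigma_r$ is a closed convex cone and is preserved by $H_t$.*

*(b) For $h\in\mathcal T_{2r}$, we have $\|\hat h\|_1+h\in\Sigma_r$ and $\|\hat h\|_1\le N\|h\|_\infty$.*

*(c) If $v\in\mathcal V_r$ vanishes for $t<t_0$, then $\mathcal Av+\frac d2\log(T/t_0)\in\Sigma_r$.*

**Proof.** (a) Let $\varphi$ be the vector of an orthonormal basis of $\mathcal T_r$. Then $\Sigma_r=\{\varphi^\top\mathsf S\varphi:\mathsf S\succeq0\}$. This set is closed because $\int\varphi^\top\mathsf S\varphi=\operatorname{tr}\mathsf S$. It is translation invariant, and $H_t$ averages translates.

(b) The function $\|\hat h\|_1+h$ is a nonnegative combination of functions
$$1+\cos(2\pi k\cdot x+\alpha)=\tfrac12\big|e^{2\pi ik_1\cdot x+i\alpha}+e^{2\pi ik_2\cdot x}\big|^2,$$
where $k=k_1-k_2$ and $|k_1|_\infty,|k_2|_\infty\le r$. The norm bound follows from Parseval's identity and $(4r+1)^d\le N^2$. Bach and Rudi (2023) use the same device.

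(c) Gaussian integration by parts gives
$$H_t(|v_t|^2+2\operatorname{div}v_t)(x)+\frac d{2t}=\mathbb E\,\Big|v_t(x+\sqrt{2t}Z)+\frac Z{\sqrt{2t}}\Big|^2 .$$
The right-hand side lies in $\Sigma_r$. Integrate over $[t_0,T]$. ∎

**Proof of Proposition 5.**

**Step 1: Semidefinite form.** We have $\dim\mathcal V_r=dr(r+1)N\le N^4$. Let $a$ be the coefficient vector of $v$ in a basis that is orthonormal in $L_2(dt\,dx)$. Then $\mathcal Av=\mathcal Q(aa^\top)+\mathcal L(a)$ for linear maps $\mathcal Q$ and $\mathcal L$. Their coefficients are explicit integrals of polynomials times exponentials. By Lemma A.1(a), $\mathcal Q$ maps positive semidefinite matrices into $\Sigma_r$. Hence (2) is equivalent to minimizing $c$ subject to
$$c-g=\mathcal Q(\mathsf X)+\mathcal L(a)+\varphi^\top\mathsf S\varphi,\qquad\begin{pmatrix}1&a^\top\\a&\mathsf X\end{pmatrix}\succeq0,\qquad\mathsf S\succeq0 .$$
Integrating over $\mathcal X$ gives
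$$c-\textstyle\int g=\operatorname{tr}\mathsf X+\operatorname{tr}\mathsf S\ge|a|^2. \tag{4}$$
So the sublevel sets are compact, and the minimum is attained.

**Step 2: Conditioning.** Let $\lambda=1+\|\hat g\|_1$. Let $\mathsf S_g\succeq0$ represent $\|\hat g\|_1-g$ as in Lemma A.1(b). By translation invariance, $\mathcal Q(I)$ and $|\varphi|^2$ are constants. Thus $(a,\mathsf X,\mathsf S)=(0,\lambda I,\lambda I+\mathsf S_g)$ is feasible.

In the variables $(a/\sqrt\lambda,\mathsf X/\lambda,\mathsf S/\lambda)$, both blocks are $\succeq I$ at this point and have trace $\operatorname{poly}(N)$. By (4), a suitable sublevel set has inner radius $\Omega(1)$ and outer radius $\operatorname{poly}(N)$ within its affine hull. The ellipsoid method now gives (a).

**Step 3: Sampling.** Use time steps of length $h$, and freeze the spatial argument of the drift during each step. This process can be simulated exactly. Put $S=\int_0^T\|v_t\|_2^2\,dt$, which is at most $c-\int g$ by (4). By Cauchy–Schwarz,
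$$\|v_t\|_\infty^2\le N\|v_t\|_2^2,\qquad\operatorname{Lip}(v_t)^2\le4\pi^2dr^2N\|v_t\|_2^2 .$$
The mean squared displacement within a step is at most $h(8NS+4d)$. By Girsanov's theorem, the KL divergence from the exact process is at most $4\pi^2dr^2NS\cdot h(8NS+4d)$. Pinsker's inequality gives (b). ∎

## Appendix B. Proofs for the Convergence Rates

In B.1–B.3, we assume (A) or (B). We may assume that $\rho$ is large, because Lemma A.1(b) with $v=0$ covers bounded $\rho$. Set
$$\ell=\frac1{\rho\Lambda},\qquad D(t,x)=M_g-\log H_te^g(x).$$
Then $0\le D\le2\|g\|_\infty$ and $\partial_tD=\Delta D-|\nabla D|^2$.

Constants may depend on the parameters listed in Theorem 7 and on the order of a derivative. They never depend on $\rho,g,\beta,t$ or $x$. Exponents written as $\rho^{O(1)}$ do not depend on the order of a derivative. In both cases, $\|g\|_{C^2}\le\rho^{O(1)}$. A quantity is *negligible* if it is $O(\rho^{-K})$ for every $K$.

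For $\alpha=(\alpha_0,\alpha')\in\mathbb N_0\times\mathbb N_0^d$, we use the scaled derivatives
$$\eth^\alpha=(t\partial_t)^{\alpha_0}(\ell\partial_x)^{\alpha'}.$$
For fixed $(t,x)$, put $\hbar=t/\ell^2$. Then
$$e^{-D(t,x)}=(4\pi\hbar)^{-d/2}\int_{\mathbb R^d}e^{-\Psi(\zeta)/\hbar}\,d\zeta,\qquad\Psi(\zeta)=\hbar\big(M_g-g(x+\ell\zeta)\big)+\frac{|\zeta|^2}4. \tag{5}$$

### B.1 Local Charts

Apart from the polynomial bound on $\|g\|_{C^2}$, the assumptions enter only through the following lemma.

**Lemma B.1.** *Suppose that $\hbar\le1$ and $\min\Psi\le1$. There is a smooth map $Y:\{|z|\le8\}\to\mathbb R^d$ with $\|Y-\mathrm{id}\|_{C^j}=O(1/\Lambda)$ for every $j$, such that*
$$\psi_0(z)=\hbar\big(M_g-g(x+\ell Y(z))\big)$$
*satisfies $\|\nabla^j\psi_0\|_\infty=O(1/\Lambda)$ for every $j\ge4$.*

**Proof.**

**Step 1: Cases with $Y=\mathrm{id}$.** In case (A), Bernstein's inequality gives $\|\nabla^jg\|_\infty=O(\Lambda\rho^j)$ for $j\ge4$. Hence $\|\nabla^j\psi_0\|_\infty=O(\Lambda^{1-j})$.

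In case (B), write $G=V_\rho F$. By (3) and Bernstein's inequality, $\|\nabla^jG\|_\infty=O(\rho^{j-2})$ for $j\ge2$. If $\beta t\le1$, this gives $\|\nabla^j\psi_0\|_\infty=O(\Lambda^{2-j})$. It remains to treat case (B) with $\beta t>1$.

**Step 2: Splitting $G$ near the maximizers.** A minimizer of $\Psi$ gives a point $x'$ with
$$|x'-x|\le2\ell,\qquad M_G-G(x')\le\ell^2/(\beta t)\le\ell^2 .$$
Since $G\to F$ uniformly, the distance from $x$ to the set $\mathcal M$ of maximizers of $F$ tends to zero, uniformly in $(\beta,t,x)$.

Around each point of $\mathcal M$, choose orthonormal coordinates $(a,b)$ along the tangent and normal spaces. Choose a box $\{|a|\le\varepsilon,\ |b|\le\varepsilon\}$ on which $\nabla_b^2F$ is uniformly negative definite. Take it so small that for every $a$ there is a point $(a,b)\in\mathcal M$ with $|b|\le\varepsilon/2$. Finitely many of the corresponding open boxes of half the size cover $\mathcal M$. For large $\rho$, the point $x$ lies in one of them.

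Since $G\to F$ in $C^2$, the function $b\mapsto G(a,b)$ is uniformly strongly concave on the box and has an interior maximizer $b_*(a)$. Taylor's formula gives
$$G(a,b)=h(a)-\big|S^{1/2}(b-b_*(a))\big|^2,$$
where
$$h(a)=G(a,b_*(a)),\qquad S=-\int_0^1(1-s)\,\nabla_b^2G\big(a,b_*+s(b-b_*)\big)\,ds .$$
The matrices $S$ and $S^{-1}$ are bounded. Repeated differentiation of $\nabla_bG(a,b_*(a))=0$ gives $\nabla^jb_*=O(\rho^{j-1})$ for $j\ge1$. By the chain rule, $\nabla^jS^{1/2}$ and $\nabla^jh$ are $O(\rho^j)$.

We have $\max_bF(a,b)=M_F$ for every $a$. Therefore $\|h-M_F\|_\infty\le\|F-G\|_\infty=O(\rho^{-m})$. Apply the Landau–Kolmogorov inequality on the fixed ball $\{|a|\le\varepsilon\}$, with an integer $J\ge4mj/\eta$:
$$\|\nabla^jh\|_\infty\le O\big(\|h-M_F\|_\infty^{1-j/J}\,\|h-M_F\|_{C^J}^{j/J}\big)\le O(\Lambda\rho^{j-m}). \tag{6}$$

**Step 3: The chart.** Let $\Phi(a,b)=(a,\,S^{1/2}(b-b_*(a)))$. At $x'$, we have $h-G\le\ell^2$. Hence $b-b_*(a)=O(\ell)$ on the ball of radius $10\ell$ around $x$. On this ball, $\nabla^j\Phi=O(\rho^{j-1})$ for $j\ge1$. Moreover, the Jacobian $\Phi'$ is within $O(\rho\ell)$ of a bounded block triangular matrix with diagonal blocks $I$ and $S^{1/2}$, so its inverse is bounded.

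It follows that
$$\zeta\mapsto\ell^{-1}\Phi'(x)^{-1}\big(\Phi(x+\ell\zeta)-\Phi(x)\big)$$
equals $\mathrm{id}+O(1/\Lambda)$ in every $C^j$ on $\{|\zeta|\le10\}$. Let $Y$ be its inverse. Then $\Phi(x+\ell Y(z))=\Phi(x)+\ell\Phi'(x)z$ is affine in $z$. Thus only $h$ contributes to the derivatives of $\psi_0$ of order $j\ge4$. By (6), these are
$$O(\hbar\beta\ell^j\Lambda\rho^{j-m})\le O(\Lambda^{2-j}).\qquad∎$$

### B.2 Smoothness of the Heat Flow

We first give a crude bound that holds everywhere.

**Lemma B.2.** *For all $(t,x)$ and $\alpha\ne0$,*
$$|\eth^\alpha D|\le O\big(\hbar^{-|\alpha'|/2}(1+D)^{\alpha_0+|\alpha'|/2}\big).$$

**Proof.** Let $\nu$ be the law of $Z\sim\mathcal N(0,I)$ tilted by $e^{g(x+\sqrt{2t}Z)}$. Its density with respect to the Gaussian is at most $e^D$. Hence $\nu(|Z|^2>u)\le2^{d/2}e^{D-u/4}$, which gives $\mathbb E_\nu|Z|^j=O((1+D)^{j/2})$.

Differentiating the heat kernel shows that $e^D\eth^\alpha e^{-D}$ is $\hbar^{-|\alpha'|/2}$ times the $\nu$-expectation of a fixed polynomial of degree $2\alpha_0+|\alpha'|$. Faà di Bruno's formula for the logarithm gives the claim. ∎

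The next lemma is the main estimate. Its power of $\hbar$ does not grow with the order of the derivative.

**Lemma B.3.** *If $\hbar\le\Lambda^{-2}$ and $\min\Psi\le1/2$, then $|\eth^\alpha D(t,x)|\le O(1/\hbar)$ for every $\alpha\ne0$.*

**Proof.** Take $Y$ and $\psi_0$ from Lemma B.1, and set $\psi=\Psi\circ Y=\psi_0+|Y|^2/4$. Then $\nabla^j\psi=O(1/\Lambda)$ for $j\ge4$. Every $\zeta$ with $\Psi(\zeta)\le1$ satisfies $|\zeta|\le2$, so it equals $Y(z)$ for some $|z|\le3$.

**Step 1: Positive curvature.** Suppose that $\psi(z)\le1$, and let $|e|=4$. Since $\psi_0\ge0$ and $\psi_0(z)\le1$, Taylor's formula gives
$$0\le\psi_0(z+e)+\psi_0(z-e)\le2+e^\top\nabla^2\psi_0(z)\,e+O(1/\Lambda).$$
Thus $\nabla^2\psi_0(z)\succeq-(1/8+O(1/\Lambda))I$. The Hessian of $|Y|^2/4$ is $I/2+O(1/\Lambda)$. Therefore $\nabla^2\psi(z)\succeq I/4$.

**Step 2: Quadratic growth.** Let $Y(z_*)$ be a global minimizer of $\Psi$, and put $A=\nabla^2\psi(z_*)$. Then $I/4\preceq A\preceq\rho^{O(1)}I$.

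Suppose that $\psi(z_*+e)\le1$, so that $|e|\le6$, and let $\gamma(s)=\psi(z_*+se)$. Linear interpolation of $\gamma''$ on $[0,1]$ gives
$$\gamma''(s)\ge(1-s)\gamma''(0)+s\gamma''(1)-O(|e|^4/\Lambda).$$
We have $\gamma'(0)=0$, and $\gamma''(1)\ge0$ by Step 1. Integrating against $1-s$ yields
$$\psi(z_*+e)-\psi(z_*)\ge\tfrac13e^\top Ae-O(|e|^2/\Lambda)\ge\tfrac14e^\top Ae. \tag{7}$$

**Step 3: Normalization.** For $|y|\le1$, define
$$\zeta(y)=Y(z_*+A^{-1/2}y),\qquad\phi(y)=\Psi(\zeta(y))-\min\Psi .$$
Since $\|A^{-1/2}\|\le2$, the map $\zeta(\cdot)$ is bounded in every $C^j$. Its Jacobian determinant is $(\det A)^{-1/2}$ times a function that is close to $1$ and bounded in every $C^j$.

We have $\phi(0)=0$, $\nabla\phi(0)=0$, $\nabla^2\phi(0)=I$, and $\nabla^j\phi=O(1)$ for $j\ge4$. The two inequalities $\phi(\pm y)\ge0$ then bound the cubic Taylor term of $\phi$ on the unit ball. Hence $\phi$ is bounded in every $C^j$.

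Fix a small constant $\varepsilon>0$. By (7) and $\min\Psi\le1/2$, we have $\Psi-\min\Psi\ge\varepsilon^2/4$ outside the image of $\{|y|\le\varepsilon\}$. Since also $\Psi(\zeta)\ge|\zeta|^2/4$, there is a constant $c_1>0$ such that, outside this image,
$$\Psi(\zeta)-\min\Psi\ge c_1(1+|\zeta|^2). \tag{8}$$

**Step 4: Laplace's method with parameters.** For $\theta=(\tau,\xi)$, formula (5) becomes
$$e^{-D(te^\tau,\,x+\ell\xi)}=(4\pi\hbar e^\tau)^{-d/2}\,e^{-\min\Psi/\hbar}\,I(\theta),$$
where
$$I(\theta)=\int e^{-(\Psi(\zeta)-\min\Psi+R(\zeta,\theta))/\hbar}\,d\zeta,\qquad R(\zeta,\theta)=\frac{e^{-\tau}|\zeta-\xi|^2-|\zeta|^2}4 .$$
We have to bound the derivatives of $\log I$ at $\theta=0$. Split $I=I_0+I_1$, where $I_0$ contains a smooth cutoff that equals $1$ on $\{|y|\le\varepsilon\}$ and vanishes outside $\{|y|\le2\varepsilon\}$.

The phase $\phi(y)+R(\zeta(y),\theta)$ is bounded in every $C^j$ and has $y$-Hessian $I$ at $(0,0)$. For $\varepsilon$ and $|\theta|$ below fixed constants, the Morse lemma with parameters transforms it into $\mu(\theta)+|u|^2$, with $\mu(0)=0$. Explicitly, one subtracts the critical point and multiplies by the square root of the integrated Hessian, as in Lemma B.1. The function $\mu$, the change of variables and its inverse are therefore bounded in every $C^j$. Substituting $u=\sqrt\hbar\,u'$ gives
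$$I_0(\theta)=(\det A)^{-1/2}\,\hbar^{d/2}\,e^{-\mu(\theta)/\hbar}\,a_\hbar(\theta),$$
where $a_\hbar$ is bounded in every $C^j$ and $a_\hbar(0)$ is bounded below by a positive constant. So all derivatives of $\log I_0$ at $0$ are $O(1/\hbar)$.

By (8), the derivatives of $I_1$ of order $j$ at $0$ are $O(\hbar^{-j}e^{-c_1/\hbar})$. Those of $I_1/I_0$ are therefore
$$O\big(\rho^{O(1)}\,\hbar^{-j-d/2}\,e^{-c_1/\hbar}\big).$$
This is $O(1)$ because $1/\hbar\ge\rho^{\eta/2}$. Finally, $\log I=\log I_0+\log(1+I_1/I_0)$ with $I_1/I_0\ge0$. ∎

### B.3 Proof of Theorem 7

**Step 1: Flattening the solution.** Define
$$w(t)=1+\frac{\ell^2}{16\Lambda t},\qquad s=\frac Dw,\qquad\Gamma(s)=\log(e^{-s}+e^{-\Lambda}),\qquad u=M_g+w\,\Gamma(s).$$
Thus $u$ is a soft maximum of $\log H_te^g$ and $M_g-\Lambda w$. We use the three profiles
$$\sigma(s)=\frac1{1+e^{s-\Lambda}},\qquad\omega(s)=\frac1{2\cosh((s-\Lambda)/2)},\qquad\kappa(s)=\Big(e^{-\Lambda}+\int_0^sz\,\omega(z)^2\,dz\Big)^{1/2}.$$
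They satisfy $\Gamma'=-\sigma$ and $\Gamma''=\sigma(1-\sigma)=\omega^2$. Hence
$$\nabla u=-\sigma\nabla D,\qquad\Delta u=-\sigma\Delta D+\frac{\omega^2}w|\nabla D|^2,\qquad\partial_tu=w'(\Gamma-s\Gamma')-\sigma\,\partial_tD .$$
With $\partial_tD=\Delta D-|\nabla D|^2$ and $w'<0$, this gives
$$\partial_tu-\Delta u-|\nabla u|^2=\Big(1-\frac1w\Big)|\omega(s)\nabla D|^2+|w'|\big(s\Gamma'(s)-\Gamma(s)\big). \tag{9}$$
Since $(s\Gamma'-\Gamma)'=s\omega^2$ and $0\le\Gamma(0)\le e^{-\Lambda}$, we have $|s\Gamma'-\Gamma-\kappa^2|\le2e^{-\Lambda}$.

**Step 2: Integrating in time.** Fix $K$ with $N\rho^{-K}\le\rho^{-k}$. Choose a time $t_0=r2^{-i}\ge\rho^{-O(1)}$ so small that
$$t_0\big(2\|\Delta g\|_\infty+\|\nabla g\|_\infty^2\big)\le\rho^{-K},\qquad w(t_0)\ge2\|g\|_\infty .$$
For large $\rho$, this is possible with an integer $i\le r$. On $[t_0,T]$, both $w$ and $|w'|$ are at most $\rho^{O(1)}$.

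By definition,
$$0\le u-\log H_te^g=w\log(1+e^{s-\Lambda})\le we^{s-\Lambda}. \tag{10}$$
At $t=t_0$, we have $s\le1$, so (10) is negligible. Moreover, $|\partial_t\log H_te^g|\le\|\Delta g\|_\infty+\|\nabla g\|_\infty^2$ and $|H_tg-g|\le t\|\Delta g\|_\infty$. Hence $H_{t_0}u_{t_0}=g+O(\rho^{-K})$.

At $t=T=r$, the heat kernel on $\mathcal X$ is $1+O(e^{-r})$, so $\log H_Te^g-L_g$ is negligible. The optimization-limit lemma of Holzmüller and Bach (2025) gives $M_g-L_g\le d\log(1+3\|g\|_{C^1})$. Thus $s=O(\log\rho)$ at time $T$, and (10) is negligible again. Hence $H_Tu_T=L_g+O(\rho^{-K})$.

Set $v_t=\nabla u_t=-\sigma(s)\nabla D$ for $t\ge t_0$, and $v_t=0$ for $t<t_0$. Integrate $\frac d{dt}H_tu_t=H_t(\partial_tu+\Delta u)$ and use (9). Uniformly on $\mathcal X$, this gives
$$L_g-g=\mathcal Av+\int_{t_0}^TH_t\Big[\Big(1-\frac1w\Big)|\omega(s)\nabla D|^2+|w'|\,\kappa(s)^2\Big]dt+O(\rho^{-K}). \tag{11}$$

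**Step 3: Bounds on the profiles.** For $j\ge0$, we have $|\sigma^{(j)}|=O(\sigma)$ and $|\omega^{(j)}|=O(\omega)$. Also, $\kappa^2=O(\Lambda)$.

The derivatives of $\kappa^2$ of positive order are $O((1+s)\omega^2)$, and $(1+s)\omega^2=O(\kappa^2)$. For $s\le2$, the latter follows from $\omega^2\le e^{s-\Lambda}$. For $s\ge2$, it follows by integrating over $[s-1,s]$ and using $|(\log\omega^2)'|\le1$. Faà di Bruno's formula for the square root now gives
$$|\kappa^{(j)}|=O\big(\sqrt{1+s}\;\omega\big)\qquad(j\ge1).$$
In particular, for $s\ge2\Lambda$, the quantities $\sigma^{(j)}$, $\omega^{(j)}$ and $\kappa^{(j+1)}$ are $O(e^{-\Lambda/4})$ for all $j\ge0$.

**Step 4: Smoothness of the certificate.** We claim that each of the functions $\chi\in\{\sigma(s)\nabla D,\ \omega(s)\nabla D,\ \kappa(s)\}$ satisfies
$$|\eth^\alpha\chi|\le O\big(\rho^{O(1)}\Lambda^{2|\alpha|}\big)\qquad\text{on }[t_0,T]\times\mathcal X . \tag{12}$$

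Consider first a point with $s>2\Lambda$. By Lemma B.2, each derivative of $D$ and $s$ is bounded by a power of $\rho$ that depends on its order. By Step 3, every term in $\eth^\alpha\chi$ contains a factor $O(e^{-\Lambda/4})$ and is therefore negligible. The only exception is $\kappa(s)$ itself, which is $O(\sqrt\Lambda)$.

Now consider a point with $s\le2\Lambda$. There are two cases.

- If $\hbar\ge\Lambda^{-2}$, then $w\le\Lambda$ and $D\le2\Lambda^2$. Lemma B.2 gives $|\eth^\alpha D|=O(\Lambda^{2|\alpha|})$ for $\alpha\ne0$.
- If $\hbar<\Lambda^{-2}$, insert $\Psi\ge\frac12\min\Psi+|\zeta|^2/8$ into (5). This gives $\min\Psi\le2\hbar(D+d)$. Since $D\le2\Lambda+1/(8\hbar)$, we obtain $\min\Psi\le1/4+O(1/\Lambda)\le1/2$. Lemma B.3 gives $|\eth^\alpha D|=O(1/\hbar)\le O(\Lambda w)$ for $\alpha\ne0$.

In both cases, $|\eth^\alpha D|=O(w\Lambda^{2|\alpha|})$ for $\alpha\ne0$. Since $|(t\partial_t)^j(1/w)|=O(1/w)$, it follows that $|\eth^\alpha s|=O(\Lambda^{2|\alpha|})$ for $\alpha\ne0$. The chain and product rules give (12).

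**Step 5: Truncation.** On each interval $[a,2a]\subseteq[t_0,T]$ of the time grid, substitute $t=a(3+\cos\vartheta)/2$. Expand $\chi$ in a Fourier series in $(\vartheta,x)$. By (12), a coefficient whose largest frequency is $q\ge1$ is
$$O\big(\rho^{O(1)}(\rho\Lambda^3/q)^j\big)\qquad\text{for every }j .$$
Since $r\ge\rho\Lambda^4$, dropping all terms with $q>r$ changes $\chi$ and its first spatial derivatives by a negligible amount. What remains is a polynomial in $t$ of degree at most $r$ with coefficients in $\mathcal T_r$.

Insert these truncations into (11). By Lemma A.1(a), we obtain $\tilde v\in\mathcal V_r$ and $S\in\Sigma_r$ such that
$$h:=L_g-g-\mathcal A\tilde v-S\in\mathcal T_{2r},\qquad\|h\|_\infty=O(\rho^{-K}).$$
By Lemma A.1(b), the pair $(L_g+\|\hat h\|_1,\tilde v)$ is feasible, and $\|\hat h\|_1=O(\rho^{-k})$. ∎

### B.4 Proofs of Theorem 6 and Corollary 9

Lemma A.1(b) again covers bounded $\rho$, so let $\rho$ be large.

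**Step 1: Lower temperatures.** Suppose that $g_0$ satisfies (A) or (B). The field $\tilde v$ constructed above vanishes for $t<t_0$, and $\log(T/t_0)=O(\log\rho)$. By Lemma A.1(c), there is a constant $C$ with
$$L_{g_0}+C\log\rho-g_0\in\Sigma_r. \tag{13}$$
Multiplying (13) by $\lambda\ge1$ gives a certificate for $\lambda g_0$ with zero drift. Jensen's inequality gives $L_{\lambda g_0}\ge\lambda L_{g_0}$. Hence
$$L^r_{\lambda g_0}-L_{\lambda g_0}\le C\lambda\log\rho\le O(\lambda\Lambda). \tag{14}$$

**Step 2: Theorem 6(a).** Let $m'=\min\{m,4\}$. By (3) and Bernstein's inequality,
$$\|f-g\|_\infty=O(B\rho^{-m}),\qquad\|g\|_{C^4}=O(B\rho^{4-m'}).$$
If (A) holds, Theorem 7 with $k=m$ gives $E_n(f)=O(B\rho^{-m})$. This includes all $B\le n^{m'/d}$. Otherwise, apply (14) with $\lambda=\|g\|_{C^4}/(\Lambda\rho^4)$ and $g_0=g/\lambda$. This gives $E_n(f)=O(B\rho^{-m'})$.

**Step 3: Theorem 6(b).** By (3), the approximation error is $O(\beta\rho^{-m})$. For $\beta\le\Lambda\rho^m$, apply Theorem 7 with $k=m$. For larger $\beta$, apply (14) with $\lambda=\beta/(\Lambda\rho^m)$.

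**Step 4: Corollary 9.** For $g\ne0$, take $\lambda=\|g\|_{C^4}/(\Lambda\rho^4)$ and $g_0=g/\lambda$. Multiply (13) by $\lambda$ and use $L_{g_0}\le M_{g_0}$. ∎

### B.5 Proof of Theorem 8

In this proof, $\ell=B^{-1/4}$ and all constants are universal. Suppose that $f+\mathcal Av\le L_f+\delta$ with $0<\delta\le1$, and that $r\ell$ is small.

We apply Lemma 3(b) to two densities that depend only on $x_1$. By Jensen's inequality, the resulting bounds persist when $v_t$ is replaced by the average of its first component over $x_2,\dots,x_d$. We may therefore assume $d=1$.

**Step 1: Two bounds on the drift.** For $p=p_f$, Lemma 3(b) gives
$$\int_0^T\!\!\int|v_t-(\log H_tp_f)'|^2\,H_tp_f\;dx\,dt\le\delta. \tag{15}$$
Next, let $\bar p\propto(1+r^2\sin^2\pi x)^{-3}$, whose normalizing factor is $\Theta(r)$. We have $\int\bar p\sin^4(\pi x)\,dx=O(r^{-4})$ and $e^{L_f}=O(\ell)$. Hence $D_{\rm KL}(\bar p\|p_f)=O((r\ell)^{-4})$.

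The function $\log\bar p$ is $O(r)$-Lipschitz. It follows that $\log H_t\bar p$ is $O(r)$-Lipschitz, and that $H_t\bar p\ge\Omega(\bar p)$ for $t\le\ell^2\le r^{-2}$. Lemma 3(b) now gives
$$\int_0^{\ell^2}\!\!\int v_t^2\,\bar p\;dx\,dt=O((r\ell)^{-4}). \tag{16}$$
Let $\tau\in(0,1)$ be small. By Markov's inequality, there is $t\in[0,\tau\ell^2]$ at which both inner integrals in (15) and (16) are at most $3/(\tau\ell^2)$ times the respective right-hand sides. Fix such a $t$, and put $V(y)=\ell\,v_t(\ell y)$.

**Step 2: The drift is nearly quadratic.** Let
$$k(x)=\Big(\frac{\sin((2r+1)\pi x)}{(2r+1)\sin\pi x}\Big)^3 .$$
Then $k^2=O(\bar p/r)$ and $kv_t\in\mathcal T_{4r}$. For $j\le3$, Cauchy–Schwarz on the Fourier coefficients gives
$$\|(kv_t)^{(j)}\|_\infty^2\le O(r^{2j+1})\|kv_t\|_2^2\le O(r^{2j})\int v_t^2\,\bar p .$$
On $[-\ell,\ell]$, we have $k\ge1/2$ and $k^{(j)}=O(r^j)$. Dividing by $k$ and using Step 1, we obtain
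$$\sup_{|y|\le1}|V'''(y)|^2\le O\Big(\ell^8r^6\,\frac{(r\ell)^{-4}}{\tau\ell^2}\Big)=O\Big(\frac{(r\ell)^2}\tau\Big).$$
So $V$ is within $O(r\ell/\sqrt\tau)$ of a quadratic polynomial on $[-1,1]$.

**Step 3: The score is nearly cubic.** The function $y\mapsto e^{f(\ell y)}=\exp(-(\sin(\pi\ell y)/\ell)^4)$ has derivatives that are bounded uniformly in $\ell\le1$. It is at least $e^{-\pi^4}$ on $[-1,1]$. In the variable $y$, the heat flow runs for time at most $\tau$, so it changes this function by $O(\tau)$ in $C^1$. Therefore, for small $\tau$ and $|y|\le1$,
$$H_tp_f(\ell y)\ge\Omega(1/\ell),\qquad\ell\,(\log H_tp_f)'(\ell y)=-4\pi^4y^3+O(\tau+\ell^2).$$
By Step 1, $V$ is within $O(\sqrt{\delta/\tau}+\tau+\ell^2)$ of $-4\pi^4y^3$ in $L_2([-1,1])$.

The function $y^3$ has positive distance from the quadratic polynomials in this space. Steps 2 and 3 thus give
$$1\le O\Big(\tau+\ell^2+\frac{\sqrt\delta+r\ell}{\sqrt\tau}\Big).$$
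Fix $\tau$ small enough. Since $\ell\le r\ell$, the quantities $\delta$ and $r\ell$ cannot both be below a sufficiently small universal constant. ∎
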